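# The grand staircase without Gaussian data: learning multi-index models from $O(d)$ samples under every isotropic distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian inputs, the multi-index models that can be learned efficiently from $n=O(d)$ samples are understood to be the *grand staircase functions*. We show that their learnability does not depend on Gaussian data. Let the inputs follow an arbitrary, unknown law on the unit sphere with second moment at most $\Lambda I/d$, and let the link satisfy a mild aperiodicity condition. We give an algorithm that uses $O(d)$ samples, fixed polynomial time and no side information. For all but an $e^{-cd}$ fraction of weight matrices it predicts, up to any fixed error, at least as well as an oracle that is handed the whole grand staircase subspace. The argument has three parts: (i) every such input law splits into a *clustered* part and a *diffuse* part; (ii) on the clustered part no direction is hard, not even for parities; (iii) on the diffuse part all linear features, however they depend on the weights, are jointly Gaussian given $o(d)$ hidden bits, and the staircase can be climbed without finding these bits.

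## 1 Introduction

A multi-index model produces a label from a few linear measurements of the input:
$$y=g(Wx),\qquad W\in\mathbb R^{p\times d}.$$
Here $p$ is fixed, $d$ is large, and the link $g$ may be stochastic. For Gaussian inputs and weights, Troiani et al. (2024) sorted the directions of $\mathbb R^p$ into trivial, easy and hard ones. They observed that learning some directions can unlock others, called the resulting hierarchy the *grand staircase*, and proposed it as the complexity class of what is learnable from $O(d)$ samples. Damian, Lee and Bruna (2025) confirmed this picture for Gaussian inputs, with an algorithm and a low-degree lower bound.

This theory uses the input law at every step, through state evolution, Hermite expansions and the independence of orthogonal projections. It is therefore unclear whether the staircase describes the target function or only its interaction with Gaussian data.

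General inputs raise real obstacles. For sparse inputs, the problem is a planted constraint satisfaction problem on an arbitrary hypergraph. For inputs on a union of orthogonal subspaces and an even link, each subspace carries its own unidentifiable sign, so even weak recovery of $W$ can be impossible.

We keep the random weights of Troiani et al., take prediction as the goal, and assume only that the inputs are normalized. Our **main contributions** are:

- We prove that every aperiodic grand staircase function is learnable to arbitrary accuracy from $O(d)$ samples, under **every** law on the sphere with $\mathbb E\,xx^\top\preceq\Lambda I/d$ (Theorem 5.1). No higher moment, independence, smoothness or incoherence condition is imposed. The exponent in the running time is an absolute constant.
- We show that hard directions disappear on clustered inputs (Theorem 3.1). Features shared among clusters cannot adapt to the offset of an individual cluster, so they have to work for all offsets at once.
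- We prove a central limit theorem for the remaining inputs (Theorem 4.1). It holds for *arbitrary* random linear features, including the outputs of semidefinite programs, and takes the place of state evolution.

**Further related work —** For Gaussian inputs, spectral methods reach the weak recovery threshold (Defilippis et al., 2025; Kovačević et al., 2025; Krzakala et al., 2026). Iterative subspace learners appear in Diakonikolas et al. (2025). The extensions we know of retain strong structure in the inputs: spherical symmetry or near-Gaussian projections (Bruna et al., 2023; Latourelle-Vigeant and Misiakiewicz, 2026), orthogonal invariance (Zhang et al., 2026), or log-concavity (Diakonikolas et al., 2026).

The closest result for general inputs is due to Daniely, Srebro and Vardi (2023). They learn random networks under any law on the sphere, with no covariance bound, in time and sample size $d^{\mathrm{poly}(1/\varepsilon)}$. Chandrasekaran et al. (2024) also use polynomial regression, in a smoothed model. Guruswami et al. (2023) solve semirandom planted constraint satisfaction problems on arbitrary hypergraphs.

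Several of our ingredients have known ancestors. That typical projections behave like Gaussian ones goes back to Diaconis and Freedman (1984) and Hall and Li (1993). Decomposing a measure by conditioning on few bits is the theme of Chatterjee and Dembo (2016) and Eldan (2018). That a random offset makes a link easy is the insight of Cornacchia, Mikulincer and Mossel (2025). We also use Gaussian rounding (Goemans and Williamson, 1995) and the log-determinant regularizer (Christiano, 2014).

## 2 Settings and definitions

We write $\gamma$ for the standard Gaussian measure in any dimension, $Z\sim\gamma$ for a vector in $\mathbb R^p$, and $Y$ for its label. The projection of $Z$ on a subspace $U$ is $Z_U$. A *statistic* is a measurable map $T:\mathbb R\to[0,1]$, and $f_T(z)=\mathbb E[T(y)\mid z]$.

**Definition 1 (Model).** A law $\mu$ on the unit sphere of $\mathbb R^d$ is *$\Lambda$-isotropic* if $\mathbb E\,xx^\top\preceq\Lambda I/d$. A random matrix $W$ is *$\delta$-generic* if $\mathrm{KL}(W\,\|\,\gamma)\le\delta d$. The inputs are i.i.d. from $\mu$ and independent of $W$, and labels are drawn independently given $z=Wx$. We fix a statistic $T_0$, put $f=f_{T_0}$, and measure a predictor by
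$$\mathcal R(\hat f)=\mathbb E\big(\hat f(x)-f(Wx)\big)^2 ,$$
where the expectation is over all randomness, including a fresh $x$.

An algorithm is *efficient* if it uses at most $Cd^{a}$ arithmetic operations, where $a$ is absolute and $C$ does not depend on $d$ or $\mu$.

**Definition 2 (Grand staircase).** Let $F_T(m)=\mathbb E f_T(m+Z)$. For a subspace $U\subseteq\mathbb R^p$, set
$$U^+=U+\mathrm{span}\{\nabla F_T(m),\ \mathrm{ran}\,\nabla^2F_T(m):\ m\in U,\ T\text{ a statistic}\}.$$
This map is monotone. Iterating it from $\{0\}$ leads to its smallest fixed point $E_{\rm gst}$. Put $\mathcal R_{\rm gst}=\mathbb E\,\mathrm{Var}(f(Z)\mid Z_{E_{\rm gst}})$. The link is a *grand staircase function* if $E_{\rm gst}=\mathbb R^p$.

The gradients and Hessians supply the trivially coupled and easy-coupled directions of Troiani et al. The last condition says that the generative leap of Damian, Lee and Bruna is at most two. Differentiating $F_T(m)=\mathbb E[T(Y)e^{\langle m,Z\rangle-|m|^2/2}]$ shows that $U^+=U$ whenever
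$$\mathbb E[Z\mid Y,Z_U]=\mathbb E[Z\mid Z_U],\qquad \mathbb E[ZZ^\top\mid Y,Z_U]=\mathbb E[ZZ^\top\mid Z_U].\tag{1}$$

**Assumption 1 (Aperiodicity).** The coordinates $z_1,\dots,z_p$ lie in the closed span in $L^2(\gamma)$ of the translates $f_T(\cdot+\alpha)$.

This holds for every positively homogeneous link that depends on all $p$ directions. Examples are monomials, parities, committee machines and bias-free ReLU networks. It also holds for $z_1^2+\mathrm{sign}(z_1z_2z_3)$, and it survives additive Gaussian label noise (Appendix C).

Our algorithms are assembled from the following regressions.

**Lemma 2.1 (Regression).** For all $B,b,\varepsilon>0$ there is $C$ with the following property. Let $(\phi,R)$ be a random pair with $|\phi|\le1$ and $|R|\le b$, and let $D\ge1$. From $CD$ samples one can compute in polynomial time:

(a) a vector $\hat v$ with $|\hat v|^2\le BD$ and
$$\mathbb E(R-\langle\hat v,\phi\rangle)^2\le\min_{|v|^2\le BD}\mathbb E(R-\langle v,\phi\rangle)^2+\varepsilon;$$

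(b) if $\phi\in\mathbb R^D$, a matrix $\hat M\succeq0$ with $\mathrm{tr}\,\hat M\le(B+1)D$ such that $\hat q=\phi^\top\hat M\phi$ satisfies
$$\mathbb E(R-\hat q\wedge b)^2\le\mathbb E(R-q\wedge b)^2+4b\,\mathbb E(q-b)_++\varepsilon$$
for every $q=\phi^\top M\phi$ with $M\succeq0$ and $\mathrm{tr}\,M\le BD$.

For a set $S$, let $c_S$ and $\Sigma_S$ be the mean and covariance of $x$ given $x\in S$.

**Lemma 2.2 (Splitting).** Let $\mu$ be $\Lambda$-isotropic and $\rho,\delta\in(0,1)$. From $C(\rho,\delta)d$ unlabeled inputs one can build an efficiently computable partition $S_0,S_1,\dots,S_m$, with $m\le C(\rho,\delta)d$, such that $|c_S|\ge\rho$ for $S\ne S_0$ and
$$\mathbb E\; d\iint_{S_0\times S_0}|\langle x,x'\rangle|^3\,d\mu\,d\mu\le(\Lambda+1)\rho,\qquad \mathbb E\sum_{S\ne S_0}\mu(S)\|\Sigma_S\|_F^2\le\delta .$$

We call $S_0$ the diffuse part and its complement the clustered part.

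## 3 Clustered inputs (no hard directions)

**Theorem 3.1.** Suppose that Assumption 1 holds. For all $\Lambda,\rho,\varepsilon>0$ there are $\delta,C>0$ with the following property. Let $\mu$ be $\Lambda$-isotropic and let $W$ be $\delta$-generic. Suppose we are given a partition into $m$ cells with $|c_S|\ge\rho$ and $\sum_S\mu(S)\|\Sigma_S\|_F^2\le\delta$. Then $C(d+m)$ samples and time $C(d+m)^{O(1)}$ suffice to reach $\mathcal R\le\varepsilon$.

There is no staircase condition here. Within a cell, $z=\xi_S+r$ with offset $\xi_S=Wc_S$. The algorithm adds shared linear features until, in most cells, the prediction error is uncorrelated with $r$.

The joint law of $r$ and the centered features within each cell can be read off from $o(d)$ bits of information. It is therefore nearly independent of $\xi_S$. So the features would have served equally well for any other offset, and by Assumption 1 they must determine $r$.

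## 4 Diffuse inputs (hidden Gaussianity)

Call $\mu$ *$\delta$-diffuse* if $d\,\mathbb E|\langle x,x'\rangle|^3\le\delta$ for independent $x,x'\sim\mu$.

**Theorem 4.1 (Conditional central limit theorem).** For all $\Lambda,B,L,\varepsilon$ there is $\delta>0$ with the following property. Let $\mu$ be $\Lambda$-isotropic and $\delta$-diffuse. Let $V\in\mathbb R^{L\times d}$ be any random matrix, independent of $x\sim\mu$, with $\mathbb E\|V\|_F^2\le Bd$. Then there is a function $\tau(V)$ taking at most $e^{\varepsilon d}$ values such that the law of $Vx$ given $(x,\tau)$ is, on average, within bounded-Lipschitz distance $\varepsilon$ of a Gaussian law.

We apply this to $W$ stacked with the learned features. The mean and covariance of the Gaussian depend on $x$ and $\tau$, and the learner does not know $\tau$.

**Theorem 4.2.** For every link and all $\Lambda,\varepsilon>0$ there are $\delta,C>0$ and an efficient algorithm that uses $Cd$ samples and achieves $\mathcal R\le\mathcal R_{\rm gst}+\varepsilon$ whenever $\mu$ is $\Lambda$-isotropic and $\delta$-diffuse and $W$ is $\delta$-generic.

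The proof tracks quadratic forms $z^\top Az$, because the directions themselves need not be identifiable. Rounding such a form gives features $\Theta(x)z$ in an unknown frame $\Theta(x)$ that varies with the input. Since these features are linear in $x$, multiplication by any continuous function of $\Theta(x)$ nearly preserves linearity. The next step of the staircase therefore remains a convex problem in the unknown frame. Averaging over frames then yields a new quadratic form, of larger rank.

## 5 The grand staircase

**Theorem 5.1.** Suppose that Assumption 1 holds. For all $\Lambda,\varepsilon>0$ there are $c,C>0$ and an efficient algorithm with the following property. For every $d$, every $\Lambda$-isotropic $\mu$ and every $c$-generic $W$, the algorithm uses $Cd$ samples and achieves
$$\mathcal R\le\mathcal R_{\rm gst}+\varepsilon .$$
For each $\mu$, the same bound holds for every fixed $W$ outside a set of Gaussian measure at most $e^{-cd}$. In particular, $\mathcal R\le\varepsilon$ for grand staircase functions.

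The algorithm does not know $\mu$. For Gaussian $W$, the result extends to predicting any square-integrable label, by truncation.

Admissible inputs include the normalized Boolean cube, any unit-norm tight frame, and the normalized indicator vectors of the edges of any regular $k$-uniform hypergraph (with $\Lambda=k$). A law that gives no mass to hyperplanes becomes $1$-isotropic under a suitable map $x\mapsto Ax/|Ax|$ (Tyler, 1987). The theorem then applies to weights that are generic after this normalization.

Links that are learned completely include $z_1\cdots z_p$, $\mathrm{sign}(z_1z_2)$, $\sum_i\mathrm{sign}(z_i)$ and $z_1^2+\mathrm{sign}(z_1z_2z_3)$.

**Remarks on optimality —** For Gaussian inputs, the low-degree bound of Damian, Lee and Bruna (2025) indicates that leaving $E_{\rm gst}$ takes at least about $d^{3/2}$ samples. Subject to that evidence, $\mathcal R_{\rm gst}$ cannot be improved, and Gaussian data is the worst isotropic case.

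Some weights must be excluded. Take $x=(\pm e_i\pm e_j\pm e_k)/\sqrt3$ and the trivial link $\mathrm{sign}(z^3-z)$ with random label flips. If $w$ is coordinatewise within $0.1$ of a sign vector, the samples form a noisy 3-XOR instance. This is conjectured to be hard with $O(d)$ equations (Alekhnovich, 2003), and such weights have measure $e^{-O(d)}$.

**Final remarks —** Our constants come from compactness and are not explicit. In particular, we do not locate sharp thresholds in $n/d$. We also leave open whether the covariance bound or Assumption 1 can be removed, and whether gradient descent enjoys the same guarantee.

# Supplemental material

## A Tools

### A.1 Entropy

**Lemma A.1.** Let $x$ be $\Lambda$-isotropic and independent of $(W,\tau)$, and put $h=\mathrm{KL}(W\|\gamma)+I(W;\tau)$. Then
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Wx\mid x,\tau)\,\|\,\gamma\big)\le\Lambda h/d .$$
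Moreover, $W$ can be coupled to a standard Gaussian matrix $\Gamma$, independent of $\tau$, with $\mathbb E\|W-\Gamma\|_F^2\le2h$.

*Proof.* We have $h=\mathbb E\,\mathrm{KL}(\mathrm{Law}(W\mid\tau)\|\gamma)$, so we may condition on $\tau$. The second claim is Talagrand's inequality $\mathcal W_2^2(\cdot,\gamma)\le2\,\mathrm{KL}(\cdot\|\gamma)$.

The first is the entropic Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009). Indeed, if $W$ has density $\varrho$ relative to $\gamma$, the relative Fisher information of $Wx$ is at most $\mathbb E|\nabla\log\varrho(W)x|^2$. Average over $x$ and integrate along the Ornstein–Uhlenbeck flow. ∎

In particular, if $W$ is $\delta$-generic and $\delta\to0$, then $z=Wx$ tends to $\gamma$ in total variation and $|z|^2$ is uniformly integrable. We may therefore approximate measurable functions of $z$ by Lipschitz ones.

### A.2 Proof of Lemma 2.1

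(a) Run projected online gradient descent with step $\eta$ and output a random iterate. The squared loss satisfies $|\nabla\ell|^2\le4\ell$, so the regret is at most $BD/(2\eta)+2\eta\sum_t\ell_t$. The optimal risk is at most $b^2$. Take $\eta$ small and then $C$ large.

(b) At time $t$, let $M_t$ minimize $\eta\sum_{s<t}\langle L_s,M\rangle-\log\det M$ subject to $\mathrm{tr}\,M\le(B+1)D$. Here
$$\hat q_t=\phi_t^\top M_t\phi_t,\quad h_t=\hat q_t\wedge b,\quad g_t=h_t-R_t,\quad L_t=g_t\,\frac{h_t}{\hat q_t}\,\phi_t\phi_t^\top .$$
The standard bound for the regularized leader (Lattimore and Szepesvári, 2020, Ch. 28) says that the regret against $M+\varepsilon'I$ is at most
$$\frac D\eta\log\frac{B+1}{\varepsilon'}+\sum_t\max_{N\succ0}\Big\{\langle L_t,M_t-N\rangle-\tfrac1\eta\Delta(N,M_t)\Big\},$$
where $\Delta$ is the Bregman divergence of $-\log\det$.

Put $\ell=\langle L_t,M_t\rangle=g_th_t$, so that $|\ell|\le2b^2$. Since $L_t$ has rank one, the maximum equals $\ell-\eta^{-1}\log(1+\eta\ell)$. This is at most $4\eta b^4$ for small $\eta$.

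If $h_t<\hat q_t$ then $g_t\ge0$. Hence $\langle L_t,M+\varepsilon'I\rangle\le g_tq_t+2b\varepsilon'$, where $q_t=\phi_t^\top M\phi_t$. For suitable $\varepsilon',\eta,C$, the average of $g_t(h_t-q_t)$ is therefore at most $\varepsilon/2$. By convexity,
$$(R_t-h_t)^2-(R_t-q_t\wedge b)^2\le2g_t(h_t-q_t)+4b(q_t-b)_+ .$$
Output a random iterate and take expectations. ∎

### A.3 Proof of Lemma 2.2

Draw $m_0=\lceil d/\rho\rceil$ inputs. Assign $x$ to the first $x_j$ with $|\langle x,x_j\rangle|\ge\rho$, using one cell for each sign. Let $S_0$ be the set of unassigned points. Every subset of an assigned cell has a mean of norm at least $\rho$.

Let $\pi(x)=\mu\{x':|\langle x,x'\rangle|\ge\rho\}$. The first expectation in the lemma is at most
$$\rho\Lambda+d\,\mathbb E[\pi(1-\pi)^{m_0}]\le\rho\Lambda+\rho .$$

Next, refine the assigned cells in rounds, with $\delta'=\delta/3$. If there are $m$ cells, draw $\lceil m/\delta'\rceil$ new inputs and let $x_S$ be the first one in $S$. Split $S$ according to $\lfloor\langle x,x_S\rangle/\delta'\rfloor$. The cells that receive no input have expected total mass at most $\delta'$.

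Splitting $S$ raises the energy $\sum_S\mu(S)|c_S|^2$ by at least $\mu(S)(x_S^\top\Sigma_Sx_S-\delta'^2)$, and $\mathbb E\,x_S^\top\Sigma_Sx_S\ge\|\Sigma_S\|_F^2$. The energy lies in $[0,1]$. Stopping at a uniformly random one of $\lceil1/\delta'\rceil$ rounds gives the second bound. ∎

## B Proofs of the main results

### B.1 Proof of Theorem 3.1

Fix a small $\eta>0$. Assumption 1 and continuity of translations give a finite set $\mathcal S$ of statistics and bounded, compactly supported $h_T:\mathbb R^p\to\mathbb R^p$ such that
$$F(r)=\sum_{T\in\mathcal S}\int h_T(\alpha)f_T(\alpha+r)\,d\alpha\quad\text{satisfies}\quad\mathbb E|F(Z)-Z|^2\le\eta.\tag{2}$$
Then fix a much smaller $\zeta>0$. All parameters below depend only on these choices, and not on $\delta$, $m$ or $d$.

**The algorithm.** It maintains linear features $u=Vx$, initially none. Let $S$ be the cell of $x$. Let $\tilde u$ be $u$ plus fresh $N(0,\sigma^2I)$ noise. Write $\mathbb E_S$ for the expectation within $S$ and $\mathsf P$ for the conditional expectation given $(S,\t u)$, where $\t u$ stands for $\tilde u$. Both are taken with $W$ and $V$ held fixed.

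The function $\mathsf PT$ can be estimated to any fixed accuracy by histograms from $O(m)$ samples. Indeed, $\mathbb E|u|^2$ will be bounded, and when $u$ is confined to a ball of radius $K$, $\mathsf PT$ is $O(K/\sigma^2)$-Lipschitz in $\tilde u$.

In each round, and for each $T\in\mathcal S$, apply Lemma 2.1(b) to the estimated residuals $\pm(T-\mathsf PT)$, with
$$b=1,\qquad D=d+m,\qquad\phi=(\sqrt d\,x,\sqrt m\,e_S)/\sqrt D .$$
Draw $L_0$ vectors from $N(0,\hat M)$. Paired with $\phi$, each gives a function $\langle v,x\rangle+a_S$ with $\mathbb E|v|^2\le(B+1)d$. Append the vectors $v$ to $V$.

The mean square of these $L_0$ functions is $\hat q$ times a $\chi^2_{L_0}/L_0$ variable. So for large $L_0$ and small $\sigma$, $\hat q\wedge1$ is arbitrarily close to a function of $S$ and the new $\tilde u$.

**Progress.** Let $R=T-\mathsf PT$, and suppose that $\mathbb E|\mathbb E_S[Rz_i]|>\zeta$ for some $T$ and $i$. Let $s_S$ be the sign of the inner expectation. Since $(z_i+s_S)^2-(z_i-s_S)^2=4s_Sz_i$, some choice of signs gives $\mathbb E[\pm Rq]>2\zeta$ for $q=(z_i\pm s_S)^2$.

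Now $q$ is a rank-one form in $\phi$, with trace $D(1+|w_i|^2/d)$, where $w_i$ is the $i$-th row of $W$. Replace $q$ by zero on the event that this trace exceeds $BD$. By Lemma A.1, for large $B$, small $t$ and small $\delta$,
$$\mathbb E(\pm R-tq\wedge1)^2+4\,\mathbb E(tq-1)_+\le\mathbb ER^2-2\zeta t .$$
With sufficiently accurate subroutines, the round therefore lowers $\sum_T\mathbb E(T-\mathsf PT)^2$ by at least $\zeta t$. This potential never increases. So among a bounded number of rounds there is one at which
$$\mathbb E\big|\mathbb E_S[(T-\mathsf PT)z]\big|\le p\zeta\qquad\text{for all }T\in\mathcal S.\tag{3}$$

We claim that $\mathbb E|z-\mathsf Pz|^2$ is small at that round, once $\delta$ is small. It suffices to prove this along any sequence of instances with $\delta\to0$.

**The features do not know the offset.** Put $\xi=Wc_S$, $a=|c_S|^2$ and $\bar x=x-c_S$. Let $\bar V$ stack $V$ and $W$. Let $\nu$ be the law of $\bar V\bar x=(V\bar x,r)$ within $S$. Pass to a subsequence along which $(a,\nu,\xi)$ converges in law.

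For fixed $\lambda>0$, let $\tau=\sqrt\lambda\,\bar V+G$ with $G$ a standard Gaussian matrix. Then $I(W;\tau)\le\frac\lambda2\mathbb E\|\bar V\|_F^2=O(\lambda d)$. The quantity
$$\mathbb E_S\exp\big(i\langle t,\tau\bar x\rangle/\sqrt\lambda+|t|^2|\bar x|^2/(2\lambda)\big)$$
is an unbiased estimator of the characteristic function of $\nu$ at $t$. Its variance over $G$ is at most
$$(\mathbb E_S\otimes\mathbb E_S)\,\big|e^{|t|^2\langle\bar x,\bar x'\rangle/\lambda}-1\big|\le C_{t,\lambda}\|\Sigma_S\|_F,$$
which tends to zero on average. So $\nu$ is asymptotically a function of $(S,\tau)$.

The unit vector $c_S/|c_S|$ is $(\Lambda/\rho^2)$-isotropic. Apply Lemma A.1 to it and to $x$, and then let $\lambda\to0$. In the limit, given $(a,\nu)$,
$$\xi\sim N(0,aI)\qquad\text{and}\qquad\xi+r\sim N(0,I).$$
Given $(a,\nu)$, the variables $\xi$ and $r$ are independent. Hence the $r$-marginal of $\nu$ is $N(0,(1-a)I)$.

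**Conclusion.** Shifting $\tilde u$ by a constant within a cell does not change $\mathsf P$. Therefore
$$\mathbb E_S[(T-\mathsf PT)z]=\kappa_T(\nu,\xi),\qquad\kappa_T(\nu,\alpha):=\mathbb E_\nu\big[f_T(\alpha+r)(r-\mathsf Pr)\big].$$
Inequality (3) passes to the limit. To see this, use Lemma A.1 to replace $f_T$ and $r$ by bounded continuous functions. The resulting functional is weakly continuous in $\nu$, because Gaussian convolution turns weak convergence into $L^1$ convergence of densities.

For $a\in[\rho^2,1]$, $|h_T|$ is at most a constant times the density of $N(0,aI)$. So (3) implies
$$\mathbb E\big|\mathbb E_\nu\langle F(r),r-\mathsf Pr\rangle\big|\le\sum_T\mathbb E\int|h_T(\alpha)|\,|\kappa_T(\nu,\alpha)|\,d\alpha\le C_\eta\zeta .$$
Let $e=\mathbb E_\nu|r-\mathsf Pr|^2=\mathbb E_\nu\langle r,r-\mathsf Pr\rangle$. Clearly $e\le p(1-a)$. By Cauchy–Schwarz and (2), also
$$e\le(1-a)^{-p/2}\eta+2\big|\mathbb E_\nu\langle F(r),r-\mathsf Pr\rangle\big| .$$
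Thus $\mathbb Ee$ is arbitrarily small when $\eta$, and then $\zeta$, are small. This proves the claim.

Approximating $f$ by a Lipschitz function shows that $\mathbb E(f(z)-\mathsf Pf(z))^2\le\varepsilon/2$. This remains true in later rounds. Output a histogram estimate of $\mathsf PT_0$ after the last round. ∎

### B.2 A limit space for diffuse inputs

We prove Theorems 4.1 and 4.2 by contradiction. Consider a sequence of $\Lambda$-isotropic laws that are $\delta$-diffuse, with $\delta$-generic weights and $\delta\to0$. Since $\mathbb E\langle x,x'\rangle^2\ge1/d$, we have $d\to\infty$. Let $\omega$ collect all randomness other than a fresh input $x$.

Fix a nonprincipal ultrafilter. Limits along the sequence, denoted $\lim$, and the symbol $o(d)$ refer to it. The ultraproduct construction (Loeb, 1975) gives a probability space $\Omega$ with these properties:

- Every tight sequence of functions of $(\omega,x)$ represents a random variable on $\Omega$.
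- Every random variable on $\Omega$ has such a representative.
- Joint laws on $\Omega$ are the limits of the joint laws of representatives.

In particular, expectations converge under uniform integrability, and Fatou's inequality holds.

Call a variable *linear* if it is represented by $\langle v(\omega),x\rangle$ with $\mathbb E|v|^2=O(d)$. Call it *cheap* if it is represented by a function of $(x,\tau(\omega))$, where the *advice* $\tau$ takes $e^{o(d)}$ values.

Cheap variables are closed under continuous functions. By the diagonal argument they are also closed under limits in probability. They are therefore the measurable functions of a $\sigma$-algebra $\mathcal T$. By Lemma A.1,
$$z\sim\gamma\ \text{ is independent of }\mathcal T.$$

Let $\mathsf K$ and $\mathsf B$ be the operators on $L^2(\mu)$ with kernels $d\langle x,x'\rangle$ and $d\langle x,x'\rangle^2$. Both lie between $0$ and $\Lambda$. Moreover,
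$$\|\mathsf B\|_{\rm HS}^2=d^2\,\mathbb E\langle x,x'\rangle^4=o(d),$$
so only $o(d)$ eigenvalues of $\mathsf B$ exceed any fixed level. Taking a net in their eigenspace shows that
$$\mathsf B^{1/2}h\ \text{ is cheap whenever }\|h(\omega,\cdot)\|_{L^2(\mu)}=O(1).\tag{4}$$
This covers $\mathsf Bh$ for bounded $h$. It also covers $x^\top A(\omega)x$ when $\|A\|_F^2=O(d)$, because the map $J:A\mapsto\sqrt d\,x^\top Ax$ satisfies $JJ^*=\mathsf B$.

### B.3 Proof of Theorem 4.1

**Lemma B.1.** Any finite family of linear variables is jointly Gaussian given $\mathcal T$.

*Proof.* By linearity it suffices to treat one variable $u=\langle v,x\rangle$. Let $\Psi(t)=\sum_l\chi_le^{is_lt}$ be a real trigonometric polynomial with bounded cheap coefficients, such that
$$\mathbb E[\Psi(u)\mid\mathcal T]=\mathbb E[\Psi'(u)\mid\mathcal T]=0.\tag{5}$$
Write $\psi_n=\Psi^{(n)}(u)$. We first show that $\mathsf K\psi_0$ is cheap.

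Fix $\lambda>0$ and let $\tilde v=\sqrt\lambda\,v+G$, with $G\sim\gamma$ independent. The generating function of the Hermite polynomials gives
$$\hat\psi(x):=\sum_l\chi_l\,e^{is_l\langle\tilde v,x\rangle/\sqrt\lambda+s_l^2/(2\lambda)}=\sum_{n\ge0}\frac{\psi_n(x)\,\mathrm{He}_n(\langle G,x\rangle)}{\lambda^{n/2}\,n!}.$$
Consequently,
$$\mathbb E_G\langle\hat\psi-\psi_0,\mathsf K(\hat\psi-\psi_0)\rangle\le\lambda^{-1}\langle\psi_1,\mathsf B\psi_1\rangle+C_\lambda\,d\,\mathbb E|\langle x,x'\rangle|^3 .$$
By (4), $\mathsf B\psi_1$ is cheap, so by (5) the first term has vanishing expectation. The second term vanishes by diffuseness. Hence $\mathbb E\|\mathsf K\hat\psi-\mathsf K\psi_0\|^2\to0$. Note that $\mathsf K\hat\psi$ depends only on $\tilde v$ and on the advice for the $\chi_l$.

We now replace $\tilde v$ by a codeword. If $|v|^2\le Bd$, then by Cauchy–Schwarz a set of probability at least $1/2$ under $N(\sqrt\lambda v,I)$ has $\gamma$-measure at least $\frac14e^{-\lambda Bd}$. So a list of $e^{2\lambda Bd}$ independent Gaussian vectors contains, with probability tending to one, a value of $\tilde v$ for which the approximation holds. Fix such a list. Taking $B$ large and then $\lambda$ small, and diagonalizing, shows that $\mathsf K\psi_0$ is cheap.

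The sequence $\mathsf K\psi_0$ is bounded in $L^2$, and $\psi_0$ is bounded. So (5) gives $\lim\mathbb E\langle\psi_0,\mathsf K\psi_0\rangle=0$. Since
$$|\langle\psi_0,u\rangle|^2\le\frac{|v|^2}d\,\langle\psi_0,\mathsf K\psi_0\rangle,$$
we conclude that $\mathbb E[\Psi(u)u]=0$ on $\Omega$.

Let a bar denote evaluation at $u$ followed by conditional expectation given $\mathcal T$. For fixed real trigonometric polynomials $P,Q$ and any bounded cheap $\chi$, the function
$$\Psi=\chi\,\big[\overline{Q'}\,(P-\bar P)-\overline{P'}\,(Q-\bar Q)\big]$$
satisfies (5). Therefore
$$\overline{Q'}\,\mathrm{Cov}(P(u),u\mid\mathcal T)=\overline{P'}\,\mathrm{Cov}(Q(u),u\mid\mathcal T).$$
Take $Q(t)=\sin(st)/s$ and let $s\to0$, using $u\in L^2(\Omega)$. We get
$$\mathrm{Cov}(P(u),u\mid\mathcal T)=\overline{P'}\,\mathrm{Var}(u\mid\mathcal T).$$
This is Stein's differential equation for a Gaussian characteristic function. ∎

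To deduce Theorem 4.1, take a sequence of counterexamples with $\delta\to0$ and $\omega=V$. Let $\tau$ be advice for the conditional mean and covariance of $u=Vx$. Then $\mathbb E[e^{i\langle t,u\rangle}\mid x,\tau]$ is cheap. It approximates $e^{i\langle t,u\rangle}$ in $L^2$ at least as well as $\mathbb E[e^{i\langle t,u\rangle}\mid\mathcal T]$ does, so the two agree. By Lemma B.1, the conditional laws approach Gaussian ones, a contradiction. ∎

### B.4 Unknown frames

From now on, $j\to\infty$ indexes sequences of variables on the fixed space $\Omega$.

Let $\Pi_\epsilon$ be the spectral projector of $\mathsf K$ for $[\epsilon,\infty)$. It has rank at most $d$, and its kernel satisfies $\Pi_\epsilon(x,x)\le d/\epsilon$. For a bounded variable $\theta$, viewed as a multiplication operator, define
$$\mathcal D_\epsilon(\theta)=\lim\frac1d\,\mathbb E\|(I-\Pi_\epsilon)\theta\Pi_\epsilon\|_{\rm HS}^2=\lim\frac1{2d}\,\mathbb E\iint|\theta(x)-\theta(x')|^2\,\Pi_\epsilon(x,x')^2\,d\mu\,d\mu .$$
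For matrix-valued $\theta$ we sum over the entries. The bound on $\Pi_\epsilon(x,x)$ makes this independent of the bounded representative.

Call a sequence of bounded cheap variables $\theta_j$ *flat* if $\mathcal D_{\epsilon_j}(\theta_j)\to0$ for some $\epsilon_j\to0$.

**Lemma B.2.**

(a) Bounded uniformly continuous functions of a flat sequence are flat.

(b) Let $\theta_j$ be scalar, flat and uniformly bounded. Then $\theta_j$ is approximated by $x^\top A_jx$ with $\|A_j\|_F^2=O_j(d)$, and $\theta_jz_i$ is approximated by $\langle v_j,x\rangle$ with $|v_j|^2=O_j(d)$. In both cases, the limiting mean squared error of the representatives tends to zero as $j\to\infty$.

(c) Let $\Theta_j\in\mathbb R^{L_j\times p}$ be cheap, with $\|\Theta_j\|_F$ uniformly bounded. If there are linear $u_j$ with $|u_j-\Theta_jz|\to0$ in probability, then $\Theta_j$ is flat.

*Proof.* (a) For Lipschitz functions, this follows from the double integral. The general case follows by uniform approximation, since $\mathcal D_\epsilon^{1/2}$ is a seminorm bounded by the supremum norm.

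For the other two parts we use the following identity. For any operator $P$ on $L^2(\mu)$, applied to each coordinate of $\theta x$,
$$\|P(\theta x)\|_{L^2(\mu)}^2=d^{-1}\|P\theta\mathsf K^{1/2}\|_{\rm HS}^2.\tag{6}$$

(b) Assume $|\theta|\le1$ and define a matrix $A$ by $Ax=\Pi_\epsilon(\theta x)$, choosing the solution of least norm. It depends only on the advice for $\theta$, and $\|A\|^2\le\Lambda/\epsilon$. By (6), the error $e=Ax-\theta x$ satisfies
$$\lim\mathbb E|e|^2\le\Lambda\mathcal D_\epsilon(\theta)+\epsilon .$$
The first claim follows because $|x^\top Ax-\theta|\le|e|$.

For the second claim take $v=A^\top w_i$, so that the error is $\langle e,w_i\rangle$. Use the coupling of Lemma A.1. We have $\mathbb E\langle e,\Gamma_i\rangle^2=\mathbb E|e|^2$. We also have $\mathbb E\langle e,w_i-\Gamma_i\rangle^2\to0$, because $\int ee^\top d\mu\preceq C_\epsilon I/d$. On the vanishing event $|w_i|^2>2d$, replace $v$ by zero.

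(c) Assume $\|\Theta_j\|_F\le1$. Fix $\eta>0$, take $j$ large, and drop it from the notation. By Lemma B.1, $u-\Theta z$ is conditionally Gaussian. So there is a cheap event $G_0$, of probability at least $1-\eta$, on which $\mathbb E[|u-\Theta z|^2\mid\mathcal T]\le\eta^2$.

Let $\tau$ be advice for $\Theta$ and $G_0$, and let $\Gamma$ be as in Lemma A.1. Write $u_l=\langle v_l,x\rangle$ and put $A^{li}=\mathbb E[\Gamma_iv_l^\top\mid\tau]$. Bessel's inequality gives $\mathbb E\|A^{li}\|_F^2=O_j(d)$. Also,
$$A^{li}x-\Theta_{li}x=\mathbb E\big[\Gamma_i\,(u-\Theta\Gamma x)_l\mid x,\tau\big].$$
Truncating at a slowly growing level, write $1_{G_0}(u-\Theta\Gamma x)=s'+s''$, where $\lim\mathbb E|s'|^2\le\eta^2$ and $\lim\mathbb E|s''|^{3/2}=0$. Apply Bessel's inequality to $s'$ and Hölder's to $s''$. By Markov's inequality, there is a set $G$ of inputs, depending on $\tau$, such that $\lim\mathbb E\mu(G^c)\le2\eta$ and
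$$\sum_{l,i}|A^{li}x-\Theta_{li}x|^2\le4\eta\quad\text{on }G .$$

For $\epsilon'<\epsilon$, let $P$ project onto $1_G\cdot\mathrm{ran}\,\Pi_{\epsilon'}$. The coordinates of $A^{li}x$ lie in $\mathrm{ran}\,\Pi_{\epsilon'}$ up to a total squared error $O_j(\epsilon')$. So for small $\epsilon'$, (6) gives
$$\lim d^{-1}\mathbb E\|(I-P)\Theta\Pi_\epsilon\|_{\rm HS}^2\le C\eta/\epsilon .$$
Counting dimensions,
$$\|(I-\Pi_\epsilon)P\|_{\rm HS}^2=\mathrm{rk}\,P-\mathrm{rk}\,\Pi_\epsilon+\|(I-P)\Pi_\epsilon\|_{\rm HS}^2\le\mathrm{rk}(\Pi_{\epsilon'}-\Pi_\epsilon)+\mu(G^c)\,d/\epsilon .$$
Together these give
$$\mathcal D_\epsilon(\Theta)\le C\eta/\epsilon+2w(\epsilon),\qquad w(\epsilon)=\sup_{\epsilon'>0}\lim d^{-1}\mathrm{rk}(\Pi_{\epsilon'}-\Pi_\epsilon).$$
Thus $\limsup_j\mathcal D_\epsilon(\Theta_j)\le2w(\epsilon)$. Finally, $w(\epsilon)\to0$ as $\epsilon\to0$, because $\lim d^{-1}\mathrm{rk}\,\Pi_\epsilon$ is monotone in $\epsilon$ and at most one. ∎

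### B.5 One step of the staircase

A *program* is a finite list of instructions of three kinds:

1. Apply a rational piecewise linear map to functions of $x$ that were computed earlier.
2. Run a regression from Lemma 2.1, with rational parameters, $D=d$ and fresh samples. In part (a) take $\phi=x$ or $\phi=xx^\top$; in part (b) take $\phi=x$. The target is $\sum_iT_i(y)h_i(x)$. Here each $h_i$ is a bounded function computed earlier, and each $T_i$ is $1$, $T_0$ or the indicator of a rational interval.
3. For a matrix $\hat M$ computed earlier, draw $v\sim N(0,\hat M)$ and return $\langle v,x\rangle$.

There are countably many programs. Each is efficient and uses $O(d)$ samples. We give each instruction, identified with the subprogram leading to it, its own independent randomness, and include all of it in $\omega$. Every output is then a variable on $\Omega$.

A sequence of variables $h_j$ is *computable* if there are program outputs $\hat h_j$ with $\hat h_j-h_j\to0$ in probability. A *chart* is a flat sequence $\Theta_j\in\mathbb R^{p\times p}$ for which $\Theta_jz$ is computable.

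Let $R(y,u)=\sum_iT_i(y)h_i(u)$, with the $T_i$ as above and the $h_i$ bounded, rational and piecewise linear. For a matrix $\Theta$, put
$$m(\Theta)=\mathbb E\,R(Y,\Theta Z),\quad\beta(\Theta)=\mathbb E[R(Y,\Theta Z)Z],\quad H(\Theta)=\tfrac12\mathbb E[R(Y,\Theta Z)(ZZ^\top-I)].$$
These functions are bounded and Lipschitz. Define $H^+=(H-tI)_+$, where $t\ge0$ is the unique solution of $2t=\mathrm{tr}(H-tI)_+$. The matrix $H^+$ depends continuously on $H$.

**Lemma B.3.** Along any chart, $m(\Theta_j)$, $\beta(\Theta_j)^\top z$ and $z^\top H^+(\Theta_j)z$ are computable.

*Proof.* We drop the argument $\Theta_j$ and write $o(1)$ for $j\to\infty$. Let $r=\sum_if_{T_i}(z)h_i(\Theta_jz)$. Programs have access to a target whose regression function is $r+o(1)$ in $L^2$. Given $\mathcal T$, the Hermite expansion of $r$ in $z$ begins with
$$m+\beta^\top z+(z^\top Hz-\mathrm{tr}\,H).$$
By Lemma B.2(a), the sequences $m$, $\beta$ and $(H^+)^{1/2}$ are flat.

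*Constant term.* Regress on $xx^\top$. By Lemma B.2(b), the output satisfies $\mathbb E(r-\hat m)^2\le\mathbb E(r-m)^2+o(1)$. The output is cheap by (4), and $m=\mathbb E[r\mid\mathcal T]$. Hence $\hat m-m\to0$ in $L^2$.

*Linear term.* Subtract the clipped estimate $\hat m$ from the target and regress on $x$. By Lemma B.2(b), the output does as well as $\beta^\top z$, up to $o(1)$. By Lemma B.1, $r-m-\beta^\top z$ is orthogonal to every linear variable. So the output is $\beta^\top z+o(1)$ in $L^2$.

*Quadratic term.* Put $r'=r-m-\beta^\top z$ and $q^+=z^\top H^+z$. Subtract both clipped estimates from the target and apply Lemma 2.1(b). As comparator, take the squared norm of the linear approximation of $(H^+)^{1/2}z$ from Lemma B.2(b). Let the cap $b_j$ tend to infinity slowly, and round the solution using many Gaussian vectors. We obtain $q=|u|^2$, with $u$ linear, such that
$$\mathbb E(r'-q\wedge b_j)^2\le\mathbb E(r'-q^+)^2+o(1).\tag{7}$$

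By Lemma B.1, $\mathbb E[q\mid z,\mathcal T]=z^\top Sz+\ell^\top z+c$, with $S\succeq0$ and $c\ge0$. Therefore
$$\mathbb E[(r'-q^+)q\mid\mathcal T]=2\langle H-H^+-tI,S\rangle-2tc\le0 ,$$
with equality for $q=q^+$. It follows that
$$\mathbb E\big[(r'-q)^2-(r'-q^+)^2\mid\mathcal T\big]\ge\mathbb E\big[(q-q^+)^2\mid\mathcal T\big].\tag{8}$$

It remains to deal with the cap. The moments of a Gaussian polynomial of degree two are comparable, with constants independent of the dimension. Fix a large constant $K$.

- On $\{\mathbb E[q\mid\mathcal T]\le K\}$, capping $q$ changes the left side of (8) by $o(1)$, uniformly.
- On the complement, the Paley–Zygmund inequality shows that the capped left side is at least one.

Combining these with (7) gives $q-q^+\to0$ in probability. ∎

### B.6 Proof of Theorem 4.2

Enumerate the programs. It suffices to find $k$ such that, on every instance with $\delta=1/k$, one of the first $k$ programs has risk at most $\mathcal R_{\rm gst}+\varepsilon/2$ after clipping to $[0,1]$. The algorithm then selects among them by validation.

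If no such $k$ exists, build $\Omega$ from a sequence of counterexamples. On $\Omega$, every clipped output has risk at least $\mathcal R_{\rm gst}+\varepsilon/2$.

Let $\mathcal C$ be the set of deterministic $A\succeq0$ for which the constant sequence $z^\top Az$ is computable. This is a convex cone containing zero. Choose $A\in\mathcal C$ whose range $U$ contains the ranges of all other elements of $\mathcal C$.

**Rounding.** Apply Lemma 2.1(b) to clipped estimates of $z^\top Az$, with comparator $M=W^\top AW$, and round. This gives linear outputs $u_j\in\mathbb R^{L_j}$, with $L_j\ge p$, such that $|u_j|^2\to z^\top Az$ in probability.

By Lemma B.1, $u_j=a_j+\Theta_jz+N_j$. Here $a_j$ and $\Theta_j$ are cheap, and given $\mathcal T$, $N_j$ is a centered Gaussian vector independent of $z$. By the Paley–Zygmund inequality, the conditional $L^2$ norm of $|u_j|^2-z^\top Az$ tends to zero in probability. Averaging over $N_j$ and comparing coefficients in $z$ gives, in probability,
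$$|a_j|^2+\mathbb E[|N_j|^2\mid\mathcal T]\to0,\qquad\Theta_j^\top\Theta_j\to A .$$
Using the polar decomposition, adjust $\Theta_j$ so that $\Theta_j^\top\Theta_j=A$ exactly. We still have $|u_j-\Theta_jz|\to0$ in probability. So $\Theta_j$ is flat, by Lemma B.2(c).

**Averaging over frames.** Let $\pi$ be the law of a $p\times p$ matrix with independent $N(0,A)$ rows. Let $O$ be an auxiliary standard Gaussian $p\times L_j$ matrix. At every point of $\Omega$, the matrix $O\Theta_j$ has law $\pi$. Also,
$$\mathbb E_O|O(u_j-\Theta_jz)|^2=p\,|u_j-\Theta_jz|^2,\qquad\mathbb E_O\,\mathcal D_\epsilon(O\Theta_j)=p\,\mathcal D_\epsilon(\Theta_j).$$

Suppose that $|\varphi(\Theta,z)|\le C(1+|z|^2)$, and that $\varphi$ is computable along every chart. Fix $N$. By Markov's inequality and rational approximation, we can choose matrices $O_j^1,\dots,O_j^N$ with two properties:

- each sequence $O_j^i\Theta_j$ is a chart;
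- $N^{-1}\sum_i\varphi(O^i_j\Theta_j,z)$ is within $O(N^{-1/2})$ of $\int\varphi(\Theta,z)\,\pi(d\Theta)$ in $L^2$.

Letting $N\to\infty$, we conclude that
$$\int\varphi(\Theta,z)\,\pi(d\Theta)\ \text{ is computable.}\tag{9}$$

**The subspace $U$ is a fixed point.** By Lemma B.3 and (9), both $\int\beta\beta^\top d\pi$ and $\int H^+d\pi$ belong to $\mathcal C$. So $\beta\in U$ and $\mathrm{ran}\,H^+\subseteq U$ for $\pi$-almost every $\Theta$.

By continuity, this also holds when $\Theta$ is the orthogonal projector onto $U$, which lies in the support of $\pi$. By density, it then holds for every square-integrable $R(Y,Z_U)$.

Take any such $R$ with $\mathbb E[R\mid Z_U]=0$. Then $\beta\perp U$, so $\beta=0$. Also $e^\top He=0$ for $e\in U$, whereas $e^\top He>0$ for every nonzero $e\in\mathrm{ran}\,H^+$. So $H^+=0$, which means $H\preceq0$. The same argument for $-R$ gives $H=0$.

This proves (1). Hence $U^+=U$, and $U\supseteq E_{\rm gst}$.

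**Prediction.** Let $(h_i)$ be a finite, rational, piecewise linear partition of unity on $\mathbb R^p$, and let $\eta>0$. By Lemma B.3, (9) applies to
$$\varphi(\Theta,z)=\sum_ih_i(\Theta z)\,\frac{\mathbb E[T_0(Y)h_i(\Theta Z)]}{\mathbb E\,h_i(\Theta Z)+\eta}\in[0,1].$$
Let $\eta\to0$, and then refine the partition. For each $\Theta$, the function $\varphi(\Theta,Z)$ tends to $\mathbb E[f(Z)\mid\Theta Z]$ in $L^2$. For $\pi$-almost every $\Theta$, this limit is $\mathbb E[f(Z)\mid Z_U]$.

So $\mathbb E[f(z)\mid z_U]$ is computable. Its risk is at most $\mathcal R_{\rm gst}$, a contradiction. ∎

### B.7 Proof of Theorem 5.1

Conditioning $\mu$ on a set of mass at least $\varepsilon$ gives a $(\Lambda/\varepsilon)$-isotropic law. Choose the constants in the following order.

1. Take $\delta_1$ from Theorem 4.2, with parameters $(\Lambda/\varepsilon,\varepsilon)$.
2. Take $\rho$ with $(\Lambda+1)\rho\le\varepsilon^3\delta_1$.
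3. Take $\delta_2$ from Theorem 3.1, with parameters $(\Lambda/\varepsilon,\rho,\varepsilon)$.
4. Put $c=\min(\delta_1,\delta_2)$.

Apply Lemma 2.2 with parameters $\rho$ and $\varepsilon^2\delta_2$. The resulting partition is independent of $W$.

By Markov's inequality, with probability at least $1-2\varepsilon$, each of the two parts either has mass below $\varepsilon$ or satisfies the hypothesis of its theorem. For large $C$, with probability at least $1-\varepsilon$, each part of mass at least $\varepsilon$ receives enough of $Cd$ fresh samples. Running the two algorithms on their respective parts gives
$$\mathcal R\le\mathbb E\mu(S_0)\,\mathcal R_{\rm gst}+6\varepsilon .$$
Rescaling $\varepsilon$ proves the first claim.

For the second claim, let $\mathcal B$ be the set of fixed matrices $W$ on which the risk exceeds $\mathcal R_{\rm gst}+\varepsilon$. If $\gamma(\mathcal B)\ge e^{-cd}$, then $\gamma$ conditioned on $\mathcal B$ is $c$-generic. This contradicts the first claim. ∎

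## C Assumption 1 in examples

Let $\mathsf S$ be the union of the supports of the Fourier transforms of the $f_T$. We claim that Assumption 1 holds if, on each of $p$ linearly independent lines through the origin, the points of $\mathsf S$ on that line have an accumulation point.

Indeed, let $\varphi\in L^2(\gamma)$ be orthogonal to all translates of all the $f_T$. The Fourier transform of the measure $\varphi\,d\gamma$ is entire, and it vanishes on $\mathsf S$ (Rudin, 1991, Theorem 9.3). It therefore vanishes on these lines, so its gradient at the origin is zero. This says that $\varphi$ is orthogonal to every $z_i$, which proves the claim.

1. **Homogeneous links.** If $g(tz)=t^kg(z)$ for all $t>0$, the family $\{f_T\}$ is invariant under dilations. So $\mathsf S$ is a cone. It spans $\mathbb R^p$ unless $g$ ignores some direction.
2. **Localized statistics.** If some $f_T$, or some derivative of it, is a nonzero finite signed measure, then $\mathsf S$ has nonempty interior. For $z_1^2+\mathrm{sign}(z_1z_2z_3)$, take $T=1\{y<0\}$ and the derivative $\partial_2\partial_3$.
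3. **Gaussian label noise.** Additive Gaussian noise multiplies the conditional mean of $e^{ity}$ by a nonzero constant. It therefore leaves the closed span in Assumption 1 unchanged.
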